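# NEARLY TIGHT EVALUATION COMPLEXITY OF DETERMINISTIC FIRST-DERIVATIVE METHODS FOR LINEARLY CONSTRAINED MINIMIZATION AND LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many evaluations of an objective and its gradient a deterministic method needs to find an $\epsilon$-KKT point under linear constraints. The gradient and Hessian are 1-Lipschitz, the initial gap is at most one, there are $n$ variables, and the constraint matrix has rank $m$ and any number of rows. The answer is
$$\min\{\epsilon^{-2},\ m^{1/4}\epsilon^{-7/4},\ m^{1/6}n^{1/3}\epsilon^{-3/2}\}.$$
A projected Hessian scheme attains this bound for all $1\le m\le n$. Our main result is the lower bound. It holds for small $\epsilon$ when $m$ exceeds an absolute constant and $n$ is at least a fixed positive power of $1/\epsilon$. It remains valid for least squares objectives and for the $\ell_1$ exact penalty function with a sufficiently small penalty parameter.

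MSC(2020): Primary: 90C60; Secondary: 90C26, 90C53, 49M37.

Keywords: Constrained nonlinear programming, evaluation complexity, exact penalty function, nonlinear least squares, projected Hessian.

## 1. Introduction

Projected Hessian methods save evaluations by learning curvature from first derivatives. Building on Nocedal and Overton [12], Mahdavi-Amiri and Ansari [10] proved two-step superlinear convergence of such a method for constrained least squares, and assessed it by counting evaluations. Their analysis starts after the active set has been identified. We ask how many evaluations curvature information can save over the whole run, and how the saving depends on the dimensions of the range and null spaces of the constraints.

Without constraints, a Lipschitz Hessian lowers the $O(\epsilon^{-2})$ cost of steepest descent to $O(\epsilon^{-7/4})$ [3, 9]. Zhou [16] proved this optimal in unlimited dimension, improving on [4]. In dimension $n$, reusing finite-difference Hessians gives $O(n^{1/2}\epsilon^{-3/2})$ [6], and Adil et al. [1] reduced the dimension factor to $n^{1/3}$. Related lower bounds appear in [15, 17], and [17] asks how constraints change the picture. For exact penalty functions the general first-order bound is $O(\epsilon^{-2})$ [5]. The closest earlier result is [18], which shows that higher-order smoothness does not remove the $\Omega(\epsilon^{-2})$ barrier for constrained problems.

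Here we locate the transition between these rates. For linear constraints of rank $m$, the deterministic complexity is, up to logarithmic factors,
$$\Xi(\epsilon,m,n)=\min\{\epsilon^{-2},\ m^{1/4}\epsilon^{-7/4},\ m^{1/6}n^{1/3}\epsilon^{-3/2}\}.$$
The lower bound needs $m\ge m_0$, $n\ge\epsilon^{-a}$ for some fixed $a>0$, and small $\epsilon$. Thus acceleration is lost at rank about $1/\epsilon$. For $m=n\le1/\epsilon$ the answer is $\sqrt n\,\epsilon^{-3/2}$, so no deterministic updating formula can recover the unconstrained factor $n^{1/3}$.

The upper bound combines known devices: Hessian reuse [1, 6] and Krylov solves that either converge or expose negative curvature [3, 13]. The lower bound borrows resisting rotations [4, 11], chain functions with bounded hidden coordinates [4], the use of a path operator to delay a chain [16], and tree codes [14]. Its difficulty is that the method knows the constraints, so they cannot be rotated, and it can probe all constrained variables at once. Lemmas 4.2 and 4.5 deal with these two obstacles.

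Section 2 fixes the problem and the cost. Section 3 analyzes the projected scheme. Section 4 proves the lower bound, and Section 5 transfers it to least squares and exact penalties. Section 6 concludes.

All norms are Euclidean or induced operator norms. The letters $C,c$ denote positive constants that may change between occurrences.

## 2. Linearly Constrained Problems

Consider
$$\min_{x\in\mathbf R^n}\ \phi(x)\quad\text{s.t.}\quad c_j(x)\ge0,\ \ j\in\mathcal I,\tag{2.1}$$
where the $c_j$ are affine and their gradients span a space of dimension at most $m$. An equality counts as two inequalities. After an orthogonal change of variables, $x=(y,z)\in\mathbf R^m\times\mathbf R^{n-m}$ and the constraints involve only $y$.

2.1. **An Exact Penalty Function.** We treat (2.1) and its penalty form together by writing
$$\psi(x)=\phi(x)+h(y),$$
with $h$ closed and convex and $h(0)$ finite. The indicator function of the feasible set gives (2.1). The choice
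$$h(y)=\mu^{-1}\sum_{j\in\mathcal I}\max(0,-c_j(y))\tag{2.2}$$
gives the penalty function of [10], divided by $\mu$.

**Assumptions 2.1.** *Both $\nabla\phi$ and $\nabla^2\phi$ are 1-Lipschitz on $\mathbf R^n$, and $\psi(0)-\inf\psi\le1$.*

2.2. **Stationarity and Evaluations.** A point is *$\epsilon$-stationary* if
$$\operatorname{dist}\big(0,\ \nabla\phi(x)+\partial h(y)\times\{0\}\big)\le\epsilon .$$
For (2.1), this means that $x$ is feasible and that the Lagrangian gradient has norm at most $\epsilon$ for some nonnegative complementary multipliers.

A *method* knows $h$ and $\epsilon$. It chooses each query point, feasible or not, as a deterministic function of the earlier answers, and it receives $\phi$ and $\nabla\phi$ there. All other computation is exact and free. Let $\mathcal N(\epsilon,m,n)$ be the least $N$ such that, for every $h$, some method queries an $\epsilon$-stationary point within $N$ evaluations on every $\phi$ satisfying Assumptions 2.1.

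## 3. The Projected Hessian Structure

Suppose $m\epsilon\le1$, and set
$$\lambda=\sqrt{m\epsilon},\qquad \Lambda=\min\{1,\lambda(n/m)^{2/3}\},\qquad k=\big\lceil C\sqrt{\Lambda/\lambda}\,\log(2/\epsilon)\big\rceil .$$

At a reference point $\bar x$, one evaluation yields one exact product with a symmetric matrix $H$ satisfying $\|H-\nabla^2\phi(\bar x)\|\le\lambda$. To see this, orthonormalize the requested vectors as they arrive, and difference the gradient along each with step $\lambda/\sqrt n$. In this basis, keep the computed entries on and below the diagonal and reflect them. Give the block that is never probed its true entries. The Frobenius error is at most $\lambda$.

We also keep a symmetric approximation $B_z$ of the projected Hessian $H_{zz}$. If $\Lambda=1$, then $B_z=0$. Otherwise $B_z$ is computed to accuracy $\Lambda$ with at most $n$ evaluations, and is recomputed whenever $\bar x$ is farther than $\Lambda$ from the point of its last computation. In both cases $\|B_z-H_{zz}\|\le3\Lambda$. Put
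$$\hat H=H+5\lambda I,\qquad M=B_z+8\Lambda I,\qquad \mathcal Z(b)=\operatorname{span}\{(M^{-1}\hat H_{zz})^jM^{-1}b:0\le j\le k\}.$$

**Algorithm 1.** *Start from $x=\bar x=0$ and repeat.*

1. If $\|x-\bar x\|>\lambda$, set $\bar x=x$ and renew $H$ and, if required, $B_z$. Let $g=\nabla\phi(x)$.
2. If $B_z$ has an eigenvalue below $-7\Lambda$, let $v$ be a corresponding unit eigenvector. Otherwise let $\mathcal Z$ be the sum of the spaces $\mathcal Z(b)$, where $b$ runs over $g_z$ and the $m$ columns of $H_{zy}$, and take a unit $v\in\mathcal Z$ with $v^TH_{zz}v<-4\lambda$ if there is one.
3. If a vector $v$ was found, take $s=\pm\lambda(0,v)$ with $g^Ts\le0$. Otherwise let $s$ minimize $g^Ts+\frac12s^T\hat Hs+h(y+s_y)$ over $s\in\mathbf R^m\times\mathcal Z$, $\|s\|\le\lambda$.
4. Set $x\leftarrow x+s$. If $\|s\|\le\epsilon/(16\lambda)$, query $x$ and stop.

The spaces belonging to the columns of $H_{zy}$ are computed once per reference point.

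**Theorem 3.1.** *For $0<\epsilon\le1$ and $1\le m\le n$, we have $\mathcal N(\epsilon,m,n)\le C\,\Xi(\epsilon,m,n)\log(2/\epsilon)$, with $C$ absolute.*

*Proof.* If $m\epsilon>1$, then $\Xi=\epsilon^{-2}$ and the proximal gradient method suffices. Indeed, with unit step size a step $s$ lowers $\psi$ by at least $\|s\|^2/2$ and ends at a $2\|s\|$-stationary point.

Let $m\epsilon\le1$. Along each step of Algorithm 1, $\|\nabla^2\phi-H\|\le3\lambda$. Both kinds of vector $v$ satisfy $v^TH_{zz}v<-4\lambda$. Taylor's theorem therefore gives, for every step,
$$\psi(x+s)\le\psi(x)-\tfrac12\lambda\|s\|^2.\tag{3.1}$$
All steps but the last are longer than $\epsilon/(16\lambda)$. Hence there are $O(\lambda/\epsilon^2)$ of them, of total length at most $32/\epsilon$. There are thus $O(1/(\epsilon\lambda))$ reference points, and the number of evaluations is
$$O\Big(\frac{k\lambda}{\epsilon^2}+\frac{km}{\epsilon\lambda}+\mathbf 1_{\{\Lambda<1\}}\frac n{\epsilon\Lambda}\Big)=O\big(\Xi\log(2/\epsilon)\big).$$

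The last step is shorter than $\lambda$, so no $v$ was found. Then $\Lambda I\preceq M\preceq13I$, and as quadratic forms on $\mathcal Z$,
$$\lambda I\preceq\hat H_{zz}\preceq M\preceq\hat H_{zz}+11\Lambda I\preceq12(\Lambda/\lambda)\hat H_{zz}.$$
A polynomial of degree at most $k$ in $M^{-1/2}\hat H_{zz}M^{-1/2}$, applied to $M^{-1/2}b$, is unchanged when that matrix is compressed to $M^{1/2}\mathcal Z(b)$. The compression has spectrum in $[\lambda/(12\Lambda),1]$. The Chebyshev polynomial of this interval shows that $\mathcal Z(b)$ contains an approximate solution of $\hat H_{zz}u=b$ with relative residual at most $\epsilon^2/64$.

The columns of $H_{zy}$ have norm at most 2. So does $g_z$, since a gradient step in $z$ lowers $\psi$ by at least $\|g_z\|^2/2$. Hence, for some $\tilde z\in\mathcal Z$, the vector $\tilde r=g_z+H_{zy}s_y+\hat H_{zz}\tilde z$ has norm at most $\sqrt m\,\epsilon^2/16$.

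Since $s$ is interior, $r=(g+\hat Hs)_z$ is orthogonal to $\mathcal Z$, and $-(g+\hat Hs)_y\in\partial h(y+s_y)$. It follows that $\|s_z-\tilde z\|\le\|\tilde r\|/\lambda$ and $\|r\|\le8\|\tilde r\|/\lambda\le\epsilon/2$. Finally,
$$\|\nabla\phi(x+s)-g-\hat Hs\|\le8\lambda\|s\|\le\epsilon/2,$$
so $x+s$ is $\epsilon$-stationary. □

## 4. The Lower Bound

We first hide a path of $T$ edges in a fixed polytope of dimension only slightly larger than $T$. We then show how to chain hard functions while reusing their variables. Finally, unconstrained variables are used to make each edge cost $D$ evaluations. Throughout, $m\ge m_0$ for a large absolute constant $m_0$.

4.1. **A Polytope with Hidden Paths.** Fix a small absolute $\delta>0$ such that $q=\delta^{-2}$ is an integer, and then a sufficiently small absolute $\kappa>0$. In this subsection, constants in $O(\cdot)$ depend on neither. Put $E=\mathbf R^{m-1}$ and
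$$\theta=\frac\kappa{\log m},\quad \nu=\frac\kappa{\sqrt{\log m}},\quad T=2\Big\lfloor\frac{c_*m}{\log^4m}\Big\rfloor,\quad s=\Big\lceil\frac{6(2q+9)T}{\theta^2}\Big\rceil,$$
where $c_*=c_*(\delta,\kappa)$ is small. Let $\Sigma\subset\mathbf R^q$ consist of the $q+1$ vertices of a regular simplex. They are unit vectors with sum zero and mutual inner products $-\delta^2$.

**Lemma 4.1.** *There are a set $\mathcal C$ of at most $m^{C(\delta)}$ indices, isometries $U_c:\mathbf R^q\to E$ for $c\in\mathcal C$, and a rooted tree of depth $T$ with edge labels $(c,d)\in\mathcal C\times\Sigma$, such that:*

(i) *The edges leaving a node of depth less than $T$ are labelled bijectively by $\mathcal C'\times\Sigma$, for some set $\mathcal C'$ of $s$ indices. Different depths use different indices.*

(ii) *If two paths part at a node, then among their next $j$ pairs of edges, the first pair excepted, at most $\delta^2j$ pairs have equal indices.*

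(iii) *Any matrix $U$ formed from at most $s$ distinct blocks $U_c$ satisfies $\|U^TU-I\|\le\nu$.*

*Proof.* We use a random convolutional tree code, as in the theory begun in [14]. Let $B=s(q+1)\le m$, and take the least prime $p\ge(16B)^q$. Encode $x_1,x_2,\ldots\in\{1,\ldots,B\}$ by the numbers $\sum_{i\le l}x_ir_{l-i}\bmod p$, where the $r_i$ are independent and uniform.

Starting from the first difference between two inputs, the next $j$ output differences are independent and uniform. More than $\delta^2j$ of them vanish with probability at most $2^jp^{-\delta^2j}\le(8B)^{-j}$. There are at most $(2B)^j$ input differences, and $\sum_{j\ge1}4^{-j}<1$. So some code has no such event.

Describe a path by choices $(i_l,d_l)\in\{1,\ldots,s\}\times\Sigma$. Encode the symbols $x_l=(d_{l-1},i_l)$, with $d_0$ fixed, and let the index of edge $l$ be $l$ together with the $l$th output. This gives (i) and (ii).

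By the restricted isometry theorem for Rademacher matrices [7, Theorem 9.2], dimension $C\nu^{-2}s\log|\mathcal C|$ admits $|\mathcal C|$ unit vectors of which any $s$ have Gram matrix within $\nu$ of $I$. Tensor these vectors with $I_q$. The resulting dimension is at most $C(\delta,\kappa)T\log^4m\le m-1$. □

An edge labelled $(c,d)$ has *edge vector* $U_cd$. To a node of depth $i$ assign the point $y=(y_0,\bar y)\in\mathbf R\times E$, where $y_0=i/\sqrt T$ and $\bar y$ is the sum of the edge vectors leading to it. Let $X$ be the convex hull of these points. Then $0\in X$, and $\|y\|\le2\sqrt T$ on $X$.

We grow a path from the root against an opponent. Write $(c_l,d_l)$ for its labels, $U_l=U_{c_l}$ and $g_l=U_ld_l$. Before edge $l$ is chosen, the opponent announces, by a fixed deterministic rule, a symmetric matrix $\Pi_l$ with
$$0\preceq\Pi_l\preceq I,\qquad \operatorname{tr}\Pi_l\le(2q+5)T,\qquad \Pi_lU_j=U_j\quad(j<l).\tag{4.1}$$
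This matrix will measure what a method has learned. Define
$$A_l=(I-\Pi_l)U_l(I-U_l^T\Pi_lU_l)^{-1},\qquad a_l=A_ld_l,$$
$$W=\sum_{l<T}(a_la_{l+1}^T+a_{l+1}a_l^T),\qquad a_*=\sum_{l>T/2}a_l,$$
with $a_0=a_{T+1}=0$.

**Lemma 4.2.** *Against any opponent, the path can be chosen so that $\|U_l^T\Pi_lU_l\|\le1/2$ for all $l$, and the following holds. If $y\in X$, $|\omega|\le\delta$ and*
$$\tfrac14\sqrt T\,(y_0'-y_0)-\langle a_1+W\bar y+\omega a_*,\,\bar y'-\bar y\rangle\ge-\delta\|y'-y\|\quad\text{for all }y'\in X,\tag{4.2}$$
*then $\langle a_*,\bar y\rangle\ge T/4$.*

*Proof.* *Choice of indices.* We use a trace exponential potential, as in [2]. Put $R_l=\Pi_lU_l$ and $\Omega_l=\exp(\theta^{-2}\sum_{j<l}R_jR_j^T)$. The $s$ available blocks satisfy $\sum U_cU_c^T\preceq2I$, and inductively $\|a_{l-1}\|\le2$. By Markov's inequality, some available block satisfies both
$$\operatorname{tr}U_l^T(\Pi_l+Ta_{l-1}a_{l-1}^T)U_l\le\theta^2,\qquad \operatorname{tr}R_l^T\Omega_lR_l\le\frac6s\operatorname{tr}\Omega_l.\tag{4.3}$$
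Choose the first such block. Then $\|R_l\|\le\theta$. The Golden–Thompson inequality, $\operatorname{tr}e^{P+P'}\le\operatorname{tr}(e^Pe^{P'})$ for symmetric $P,P'$, gives
$$\operatorname{tr}\Omega_{l+1}\le\operatorname{tr}\Omega_l+2\theta^{-2}\operatorname{tr}R_l^T\Omega_lR_l\le(1+1/T)\operatorname{tr}\Omega_l .$$
Therefore $\|[R_1\cdots R_T]\|^2\le\theta^2\log(em)\le2\nu^2$.

With $A=[A_1\cdots A_T]$ and $U=[U_1\cdots U_T]$, it follows that $\|A-U\|=O(\nu)$. By Lemma 4.1(iii), any matrix $U'$ of at most $T$ distinct blocks then satisfies
$$\|A^TU'-I'\|=O(\nu),\tag{4.4}$$
where $I'$ has identity blocks at coinciding indices and zero blocks elsewhere. All of this holds for every choice of the $d_l$.

*Choice of the $d_l$.* Draw $d_l$ uniformly from $\Sigma$, after $c_l$ is chosen. Call a vector *predictable* at step $l$ if it depends only on $d_1,\ldots,d_{l-1}$. For predictable $r_l$ and real $\tau$, Hoeffding's lemma makes
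$$\exp\sum_{l\le i}\big(\tau\langle r_l,d_l\rangle-\tfrac12\tau^2\|r_l\|^2\big)$$
a supermartingale. So if always $\sum\|r_l\|^2=O(\nu^2)$, then
$$\Pr\Big[\max_i\Big|\sum_{l\le i}\langle r_l,d_l\rangle\Big|>\frac\delta2\Big]\le2m^{-c\delta^2/\kappa^2}.\tag{4.5}$$

Fix a label $(c,d)$. Put $g=U_cd$, $u_l=\langle a_l,g\rangle$ and $e_l(g)=\mathbf 1_{\{c_l=c\}}\langle d_l,d\rangle$, with $e_{T+1}=0$. By (4.4), $\|u\|\le2$, and (4.5) applies to
$$u_l-e_l(g)=\langle A_l^Tg-\mathbf 1_{\{c_l=c\}}d,\ d_l\rangle .$$

By (4.1), $U^TA$ is block lower triangular with identity diagonal. Hence
$$\langle Wg_l,g\rangle=u_{l-1}+u_{l+1}+\langle r_l,d_l\rangle,\qquad r_l=\sum_{k<l}(u_{k-1}+u_{k+1})U_l^Ta_k .$$
The stacked vector $(r_l)$ equals $U^TA-I$ applied to $((u_{k-1}+u_{k+1})d_k)_k$, so its norm is $O(\nu)$. The vector $r_l-u_lU_l^Ta_{l-1}$ is predictable. By (4.3) and the Cauchy–Schwarz inequality, the subtracted terms have total norm at most $2\theta$. Thus (4.5) applies again.

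There are only $m^{C(\delta)}$ labels. For small $\kappa$, a union bound therefore gives a path such that, for every edge vector $g$ and every $0\le i\le T$,
$$\Big|\langle a_1+WY_i,g\rangle-\sum_{k\le i+1}e_k(g)-\sum_{k\le i-1}e_k(g)\Big|\le3\delta,\qquad|\langle a_*,g\rangle|\le2,\tag{4.6}$$
where $Y_i=g_1+\cdots+g_i$. Fix this path.

*Stationarity.* Write $y$ as the expectation of the point of a random node. This node follows our path to depth $i$ and then leaves it for $j\ge0$ edges, whose vectors sum to $\tau$. By Lemma 4.1(i) and (ii), the sum of $|e_l(g)|$ over all $l$ and these $j$ edges is at most $2\delta^2j$. By (4.4), the vector $(\langle a_l,\tau\rangle)_l$ therefore has norm $O(\delta)\sqrt j$.

Let $\iota=\mathbf 1_{\{i<T\}}$. Replace the node by the node of depth $i+\iota$ on our path, and let $y'$ be the new expectation. The depth changes by $\iota-j$, and the $E$-component changes by $\xi=\iota g_{i+1}-\tau$. For an independent copy $(i',j',\tau')$, the preceding estimates give
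$$\langle a_1+WY_{i'},\xi\rangle\ge\iota\mathbf 1_{\{i'\ge i\}}-O(\delta)(\iota+j),$$
$$|\langle W\tau',\xi\rangle|+|\omega\langle a_*,\xi\rangle|\le O(\delta)(\iota+j+j').$$
By symmetry, $\mathbf E[\iota\mathbf 1_{\{i'\ge i\}}]\ge\frac12\mathbf E\iota$. Also $\|y'-y\|\le2\mathbf E(\iota+j)$. Substitution in (4.2) yields
$$\tfrac14\mathbf E(\iota+j)\le O(\delta)\,\mathbf E(\iota+j).$$
For small $\delta$, this forces $\iota=j=0$ almost surely. So $\bar y=Y_T$, and (4.4) gives $\langle a_*,Y_T\rangle\ge T/2-O(\nu)T\ge T/4$. □

4.2. **Chaining Hard Functions.** Fix an integer $D\ge1$. Choose a smooth, concave, nondecreasing function $\varphi$ with $\varphi(u)=u$ on $[0,1]$ and $\varphi$ constant on $[2,\infty)$. On any Hilbert space define
$$\operatorname{sat}_r(x)=r\varphi(\|x\|/r)\,x/\|x\|,\qquad \operatorname{sat}_r(0)=0 .$$
This map is 1-Lipschitz, is the identity for $\|x\|\le r$, and has norm at most $2r$. Its $i$th derivative is $O(r^{1-i})$ for $i\le3$. Its derivative at $x$ sends $x$ to a multiple of $\operatorname{sat}_r(x)$ with factor in $[0,1]$.

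The variables are now $x=(y,w,t)$, where $t$ may be absent. The only constraint is $y\in X$. A *base* is a smooth function $f_0(w,t)$ with $\langle\nabla_wf_0,w\rangle\ge\|w\|^2$.

**Definition 4.3.** *A pair $(p,G)$ of smooth functions, with $G\ge0$, is a* module *of size $\Delta\ge T$ for $f_0$, with constants $C,c$ and $\eta\le1$, if for every $\omega\in[0,1]$ the function $p_\omega=p-\omega G$ satisfies:*

(**A**) *For $y\in X$, $\ \langle\nabla_wp_\omega,w\rangle\ge-\frac12\|w\|^2-CT$ and $p_\omega\ge-\frac12\|w\|^2-C\Delta$.*

(**B**) *For $y\in X$, $\ |p_\omega|\le C\Delta(1+\|w\|^2/T)$.*

(**C**) *Every $\eta$-stationary point of $f_0+p_\omega$ has $G\ge c\Delta$.*

(**D**) *Everywhere, $\|\nabla^ip_\omega\|\le C\min\{D^2,\Delta/T\}\Delta^{2-i}$ for $i=0,1,2$, and $\|\nabla^3p_\omega\|\le C/T$.*

*A family of modules with common base, size and constants is* $N$-hard *if, for every deterministic strategy that queries $(p,\nabla p)$, some member has $G=0$ and $\nabla G=0$ at the first $N$ queries.*

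The function $G$ acts as a gate. It is invisible at the queries but large at every approximately stationary point, where it can be used to start the next module.

Choose smooth nondecreasing $\alpha,\sigma:\mathbf R\to[0,1]$ such that $\alpha=0$ on $(-\infty,\frac15]$, $\alpha'\ge1$ on $[\frac13,\frac23]$, $\sigma=0$ on $(-\infty,\frac13]$, and $\sigma=1$ on $[\frac23,\infty)$. Let $\xi(u)=\frac12+\frac1\pi\arctan u$, so that $\xi'\ge1/7$ on $[-1,1]$. Let $\chi:\mathbf R\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[\frac15,\infty)$.

Suppose we are given modules $(p_k,G_k)$, $0\le k<K$, with common base, size and constants. Put $(p_k,G_k)=(0,\Delta)$ for $K\le k<2K$. Introduce new vector variables $t'=(t'_1,\ldots,t'_{2K})$ and unit vectors $u_1,\ldots,u_{2K}$. With $R=C_0\Delta$, set
$$\zeta_0=0,\qquad\zeta_j=\langle u_j,\operatorname{sat}_r(t'_j/R)\rangle,\qquad\chi_k=\chi\Big(\sum_{j=1}^{2K}\big(\sigma(\zeta_j)-\mathbf 1_{\{j\le k\}}\big)^2\Big),$$
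$$\begin{aligned}p&=-R\sum_{j=1}^{2K}(1+\xi(\zeta_{j-1}))\,\alpha(\zeta_j)+\sum_{k=0}^{2K-1}\chi_k\,\big(p_k-\xi(\zeta_{k+1})G_k\big),\\ G&=R\sum_{j>K}\sigma(\zeta_j).\end{aligned}\tag{4.7}$$

**Lemma 4.4.** *There are $C_0\ge1$, $r$ and $\lambda\in(0,1]$, depending only on the constants of the given modules, such that:*

(i) *The pair (4.7) is a module of size $K\Delta$ for $f_0+\lambda\|t'\|^2/(2R)$. Its constants depend only on the given constants.*

(ii) *If the given modules range over an $N$-hard family and each $t'_j$ has dimension at least $C\log(2KN)$, then the pairs (4.7) form a $KN$-hard family.*

*Proof.* (i) The $\chi_k$ have disjoint supports, so (A) and (B) are inherited. Each $\zeta_j$ depends on its own block of variables. Hence the $i$th derivatives of $\zeta$, $\chi_k$ and $\xi(\zeta_j)$ are $O(R^{-i})$ for $1\le i\le3$, uniformly in $K$. The first sum in $p$, and also $G$, has value $O(KR)$, gradient $O(\sqrt K)$, and second and third derivatives $O(1/R)$ and $O(1/R^2)$. The product rule gives (D).

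For (C), consider a $\lambda$-stationary point of the new base plus $p_\omega$. Testing the gradient against $w$ and using (A) gives $\|w\|^2\le CT$. By (B), all $p_k$ and $G_k$ are $O(\Delta)$ there.

Let $\partial_j$ denote $R^{-1}\partial p_\omega/\partial\zeta_j$. Every term of $\partial_j$ is nonpositive, except possibly the one that differentiates $\chi_k$. Choose $C_0$ so that this term is at most $1/100$ in absolute value. Then $|\partial_j|\le C_2$, with $C_2$ independent of $\lambda$ and $r$. Take
$$\lambda=\min\{\eta,\ 1/100,\ c/(20C_0)\},\qquad r>(C_2+1)/\lambda,$$
where we may assume $c\le1$. Stationarity in $t'_j$ gives $\|t'_j\|/R<r$. The saturation is therefore inactive, and
$$|\lambda\zeta_j+\partial_j|\le\lambda\qquad\text{for all }j.\tag{4.8}$$

If $\zeta_j\in[\frac13,\frac23]$, then $\partial_j\le-0.99$, contradicting (4.8). So every $\sigma(\zeta_j)$ is locally constant, equal to 0 or 1. Then $\partial_j\le0$, and (4.8) gives $\zeta_j\ge-1$. If $\zeta_j<\frac13$ and $\zeta_{j+1}>\frac23$, then $\partial_j\le-1/21$, again contradicting (4.8). Hence $\sigma(\zeta_j)=\mathbf 1_{\{j\le k\}}$ for some $k$.

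If $k<2K$, then $\chi_k=1$ nearby, and $x$ is $\eta$-stationary for $f_0+p_k-\xi(\zeta_{k+1})G_k$. Thus $G_k\ge c\Delta$ and $\partial_{k+1}\le-c/(7C_0)$, which contradicts (4.8). So $k=2K$ and $G=KR$.

(ii) Split the queries into phases $k=0,\ldots,K-1$ of length $N$. At the start of phase $k$, the vectors $u_1,\ldots,u_k$ and the modules numbered below $k$ have been fixed. Answer according to (4.7), with $G_k$ and all $\zeta_j$, $j>k$, replaced by zero. These answers need only $p_k$ and $\nabla p_k$. The phase is therefore a deterministic strategy against the given family, and we choose $(p_k,G_k)$ by $N$-hardness.

At the end of the phase, choose $u_{k+1}$ so that $|\zeta_{k+1}|<1/5$ at all queries made so far. A random unit vector in dimension $d$ fails at a given query with probability at most $2e^{-d/(200r^2)}$, so such a choice exists. After the last phase, choose all remaining $u_j$ in the same way.

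Near a query of phase $k$, both $\alpha(\zeta_j)$ and $\sigma(\zeta_j)$ vanish for $j>k$. So $G=0$ nearby, and the function used for the answer differs from $p$ only by $\chi_k\xi(\zeta_{k+1})G_k$. This term has zero value and gradient at the query. All answers were therefore correct. □

4.3. **Delaying Each Edge.** Let $\ell_2$ be the space of square summable sequences $(w_0,w_1,\ldots)$ in $E$. Let $S$ be the backward shift, $(Sw)_i=w_{i+1}$, so that $SS^T=I$. Put
$$\rho=1-\frac1{2D},\qquad Q=4D^2(I-\rho S^T)(I-\rho S).$$
Then $I\preceq Q\preceq16D^2I$, and
$$S^{j+1}Q=4D^2(S-\rho I)(I-\rho S)S^j\qquad(j\ge0).\tag{4.9}$$
Define isometries $V,L:E\to\ell_2$ by
$$(Vg)_i=\sqrt{1-\rho^2}\,\rho^ig,\qquad(Lg)_i=D^{-1/2}\mathbf 1_{\{i<D\}}\,g .$$
They satisfy $SV=\rho V$ and $S^DL=0$. Summing geometric series gives
$$S^{2D}Q^{-1}L=c_0V,\qquad c_0=\frac{\sum_{j=0}^{D-1}\rho^{2D-j}}{4D^{5/2}(1-\rho^2)^{3/2}}\in\big[\tfrac1{16},1\big].\tag{4.10}$$

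The next lemma implies that one product with $Q$ adds at most $1/D$ to a bound on what is known about the range of $V$. This holds however the method superposes its queries.

**Lemma 4.5.** *Let $\mathcal K\subset\ell_2$ be built from $\{0\}$ by adjoining vectors $v$ one at a time. Suppose that at $n_0$ steps $Sv$ lies in the current space, and that at the other $n_1$ steps $(S-\rho I)v$ does. Then the orthogonal projector $P_{\mathcal K}$ satisfies*
$$\operatorname{tr}V^TP_{\mathcal K}V\le n_0/D+2n_1 .$$

*Proof.* Discard redundant steps. Then $\mathcal K$ is $S$-invariant, and $S|_{\mathcal K}$ has eigenvalues $0$ and $\rho$ with multiplicities $n_0$ and $n_1$. For $w\in\mathcal K$ put $u=(I-\rho S)^{-1}w$. Then $V^Tw=\sqrt{1-\rho^2}\,u_0$, and
$$\|u_0\|^2=\|u\|^2-\|Su\|^2\le\|u\|^2-\|u-w\|^2=2\langle u,w\rangle-\|w\|^2 .$$
Summing over an orthonormal basis of $\mathcal K$ bounds the trace by
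$$(1-\rho^2)\big(2\operatorname{tr}(I-\rho S|_{\mathcal K})^{-1}-\dim\mathcal K\big)=(1-\rho^2)n_0+(1+\rho^2)n_1 .$$
Since $1-\rho^2\le1/D$, the claim follows. □

Let $\mathcal H=\ell_2\oplus\ell_2$, with elements $w=(w^+,w^-)$. Let $Q$ act componentwise on $\mathcal H$ and on its powers $\mathcal H^K$. On $\mathcal H^K$ define
$$e(w)=\tfrac12\big\langle(Q-I)\operatorname{sat}_{D^2T}(w),\ \operatorname{sat}_{D^2T}(w)\big\rangle .$$
This function is nonnegative and nondecreasing along rays, so $\frac12\|w\|^2+e(w)$ is a base.

A deterministic strategy on $\mathbf R^m\times\mathcal H$ is called *Krylov* if each queried $w$ lies in the span of the earlier queried $w$, their images under $Q$, and the $w$-gradients received.

**Lemma 4.6.** *For every Krylov strategy there are quadratics $p^0,G^0$ on $\mathbf R^m\times\mathcal H$ and a subspace $\mathcal T\subset\mathcal H$ of dimension at most $m+1$ such that:*

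(i) *When the strategy queries $p^0$, both $G^0$ and $\nabla G^0$ vanish at its first $TD/2$ queries.*

(ii) *Let $\mathcal S\subset\mathcal H^K$ be a finite-dimensional subspace containing the copy of $\mathcal T$ in factor $k$. Evaluate $p^0$ and $G^0$ at $(\operatorname{sat}_T(y),(\operatorname{sat}_T(w))_k)$. The resulting pair on $\mathbf R^m\times\mathcal S$ is a module of size $T$ for $\frac12\|w\|^2+e(w)$, with absolute constants.*

*Proof.* *Construction.* There are $T$ stages. Each of the first $T/2$ answers $D$ queries, and the others answer none. Stage $l$ starts with a finite-dimensional $S$-invariant space $\mathcal K_l$, where $\mathcal K_1=\{0\}$. Announce $\Pi_l=V^TP_{\mathcal K_l}V$, choose edge $l$ as in Lemma 4.2, and set
$$\hat v_l=(I-P_{\mathcal K_l})VU_l(I-U_l^T\Pi_lU_l)^{-1}d_l,\qquad v_l=(S^T)^{2D}\hat v_l .$$
Then $\|v_l\|\le2$. By (4.10), $L^TQ^{-1}v_l=c_0a_l$.

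Form $\mathcal K_{l+1}$ by adjoining, in order:

1. the $q$ columns of $VU_l$, after which the space contains $\hat v_l$;
2. the vectors $(S^T)^i\hat v_l$, $1\le i\le D$;
3. the vector $S^{2D}Q^{-1}v_l$;
4. the vectors $S^{D-1}w^\pm$, for each query $w$ of this stage in turn.

Groups 1 and 3 are steps of the second kind in Lemma 4.5, because
$$(S-\rho I)S^{2D}Q^{-1}v_l=(4D^2)^{-1}(I-\rho S)^{-1}S\hat v_l .$$
Group 2 is of the first kind, and we show below that group 4 is too. Each stage thus adds at most $3+2(q+1)$ to the trace bound, and (4.1) holds. Groups 1 and 3 also make the $v_l$ mutually orthogonal and mutually $Q^{-1}$-orthogonal.

Write $v_l^+=(v_l,0)$, $v_l^-=(0,v_l)$ and $\bar Lg=(Lg,Lg)$. Let $\gamma=1/40$, $\beta=\gamma c_0^2$ and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For $l<T$ define
$$B_l=[\,v_l^-\ \ v_{l+1}^+\,],\qquad \Gamma_l=B_l(\gamma^{-1}J+B_l^TQ^{-1}B_l)^{-1}B_l^T,\qquad \tilde Q=Q-\sum_{l<T}\Gamma_l .$$
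The two orthogonality relations and the Woodbury formula give $\|Q-\tilde Q\|\le1/9$ and
$$\tilde Q^{-1}=Q^{-1}+\gamma\sum_{l<T}Q^{-1}B_lJB_l^TQ^{-1}.\tag{4.11}$$
Let $b=\sum_{l>T/2}v_l^-$ and $\tilde b=\tilde QQ^{-1}b$. Then $\|\tilde b\|\le2\sqrt T$, and $\tilde b$ is a combination of the $v_l^\pm$ with $l>T/2$. For a small absolute $\gamma'\le1/64$, set
$$p^0=\tfrac12\langle(\tilde Q-Q)w,w\rangle-\langle\bar L\bar y+\gamma c_0v_1^+,w\rangle+\tfrac12\langle\bar L\bar y,Q^{-1}\bar L\bar y\rangle+\tfrac14\beta\sqrt T\,y_0,$$
$$G^0=\gamma'\langle\tilde b,w\rangle^2/T,\qquad \mathcal T=\tilde Q^{-1}\big(\bar LE+\operatorname{span}\{v_1^+,\tilde b\}\big).$$

*Proof of* (i). During stage $l$, answer with the terms $\Gamma_j$, $j\ge l$, omitted. This uses only edges already chosen, so the procedure is a legitimate opponent for Lemma 4.2. The plus component of an answered $w$-gradient lies in $LE+\operatorname{span}\{v_1,\ldots,v_l\}$. The minus component lies in $LE+\operatorname{span}\{v_1,\ldots,v_{l-1}\}$.

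By induction, $S^D$ maps both components of every vector available to the strategy into the current space. For the gradients this follows from group 2. For products with $Q$ it follows from group 4 and (4.9). In particular, group 4 consists of steps of the first kind.

A query in stage $l$ is therefore orthogonal to $v_j^\pm$ for all $j>l$. By (4.9) and the form of the minus components, the $i$th query of the stage also satisfies $S^{D+i-1}w^-\in\mathcal K_l$. Since $i\le D$,
$$\langle v_l,w^-\rangle=\langle\hat v_l,S^{2D}w^-\rangle=0 .$$
Thus all omitted terms, and $G^0$, have zero value and gradient at the query.

*Proof of* (ii). The quadratic $p^0-\omega G^0$ vanishes at the origin and has gradient $O(\sqrt T)$ there. Its Hessian is $O(1)$, with $ww$-block of norm at most $1/4$. The properties of $\operatorname{sat}_T$ give (A), (B) and (D), with constants independent of $\gamma'$.

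At an $\eta$-stationary point, (A) gives $\|w\|\le C\sqrt T$. For large $m_0$, all saturations are then inactive. Extend $\tilde Q$ to $\mathcal H^K$ by letting it equal $Q$ on the other factors. The $w$-gradient is the projection on $\mathcal S$ of $\tilde Qw-f$, where
$$f=\bar L\bar y+\gamma c_0v_1^++\tilde\omega\tilde b,\qquad \tilde\omega=2\omega\gamma'\langle\tilde b,w\rangle/T=O(\gamma').$$
Since $\tilde Q^{-1}f\in\mathcal S$ and $\tilde Q\succeq\frac89I$, we get $\|w-\tilde Q^{-1}f\|\le2\eta$. By (4.11), the $\bar y$-gradient is then within $3\eta$ of
$$\bar L^TQ^{-1}\bar L\bar y-\bar L^T\tilde Q^{-1}f=-\beta\big(a_1+W\bar y+(c_0\tilde\omega/\beta)\,a_*\big).$$
For small $\gamma'$ and $\eta$, stationarity in $y$ implies (4.2). Lemma 4.2 now gives
$$\langle\tilde b,w\rangle\ge\langle Q^{-1}b,f\rangle-4\eta\sqrt T\ge\tfrac14c_0T-O(\gamma')T-4\eta\sqrt T\ge\tfrac18c_0T .$$
Hence $G^0\ge cT$, which is (C). □

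**Lemma 4.7.** *There is a $(D^3T/2)$-hard family of modules of size $D^2T$, with absolute constants, in which $w\in\mathbf R^{3D^3m}$ and $t$ has dimension $O(D^2\log(2DT))$. Its base is $\frac12\|w\|^2+\frac12\lambda'\|t\|^2$ for some $\lambda'\in(0,1]$.*

*Proof.* Take $K=D^2$. We chain $K$ modules from Lemma 4.6 by (4.7), with module $k$ using factor $k$ of $\mathcal H^K$. The strategy will query $e+p$, through a rotation built during the run.

Maintain an isometry $\Phi$ from the span of the $w$-gradients answered so far into $\mathbf R^{3D^3m}$. For a query $(y,\tilde w,t)$, put $w=\Phi^T\tilde w$, and compute the answer at $(y,w,t)$ by the phases of Lemma 4.4(ii). Extend $\Phi$ to the new $w$-gradient, using a direction orthogonal to its range and to every $\tilde w$ queried so far. Then return the answer, with that gradient mapped by $\Phi$. These extensions never change $\Phi^T\tilde w$ for a past query.

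The gradient of $e$ lies in $\operatorname{span}\{w,Qw\}$. The $w$-gradient of module $j$ lies in the span of $w$ and the $w$-gradient of its own $p^0$. Consequently, the components of the queries in factor $k$ are zero before phase $k$, and they follow a Krylov strategy during it. Lemma 4.6(i) therefore supplies the module for that phase, which lasts $TD/2$ queries.

At the end, let $\mathcal S$ be spanned by the answered gradients and the $K$ spaces $\mathcal T$. Extend $\Phi$ to $\mathcal S$ in the same way. There is room, since $D^3T+D^2(m+1)\le3D^3m$.

By Lemmas 4.6(ii) and 4.4(i), $(p,G)$ is a module of size $D^2T$ on $\mathcal S$. Move $e$ from the base into $p$. This preserves (A) and (C). It also preserves (B) and (D), because $0\le e\le8D^2\|w\|^2$ and $\|\nabla^ie\|\le CD^2(D^2T)^{2-i}$ for $i\le3$.

Finally, compose with $\Phi^T$ and use $\frac12\|\tilde w\|^2$ in the base. This only adds a separate quadratic on the orthogonal complement of $\Phi\mathcal S$, so (A)–(D) persist. The resulting module reproduces all answers, and $G$ vanishes near every query. □

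We can now prove the lower bound.

**Theorem 4.8.** *There is an absolute constant $m_0$ with the following property. For every $a>0$ there are $c_a,\epsilon_a>0$ such that, if $0<\epsilon\le\epsilon_a$, $m_0\le m\le n$ and $n\ge\epsilon^{-a}$, then*
$$\mathcal N(\epsilon,m,n)\ \ge\ \frac{c_a\,\Xi(\epsilon,m,n)}{\log^2\min\{m,1/\epsilon\}} .$$
*The bound holds for problem (2.1) with one system of linear constraints of rank at most $m$, fixed before the method is chosen.*

*Proof.* Constants in this proof may depend on $a$. Replace $m$ by $\min\{m,\lfloor1/\epsilon\rfloor,\lfloor n/8\rfloor\}$. This changes $\Xi$ by at most a constant factor, and for small $\epsilon$ it keeps $m\ge m_0$. Set
$$D=\big\lfloor\min\{(\epsilon m)^{-1/4},\ (n/(8m))^{1/3}\}\big\rfloor\ge1,\qquad k_*=\lceil3/a\rceil .$$

Start from Lemma 4.7 and apply Lemma 4.4 a further $k_*$ times, with a common value $K$ to be chosen. We obtain a $(D\Delta/2)$-hard family of size $\Delta=K^{k_*}D^2T$. Its constants do not depend on $K$.

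For a member of this family, let $f=f_0+p$. Definition 4.3 gives
$$\|\nabla^2f\|\le CD^2,\qquad\|\nabla^3f\|\le C/T,\qquad f(0)-\inf_{y\in X}f\le C\Delta .$$
By hardness and (C), every deterministic method has a member on which none of its first $D\Delta/2$ queries is $\eta$-stationary.

Rescale by
$$\phi(x)=(\epsilon\ell/\eta)\,f(x/\ell),\qquad y\in\ell X,\qquad \ell=C_1\sqrt{\epsilon/T}.$$
The $\epsilon$-stationary points of $\phi$ correspond exactly to the $\eta$-stationary points of $f$. Since $\epsilon D^2\le\sqrt{\epsilon/T}$, a large $C_1$ makes both Lipschitz constants at most one. The initial gap is at most one if
$$\Delta\le\Delta_*:=c_1\sqrt T\,\epsilon^{-3/2},$$
with $c_1\le1$ small.

The ratio $\Delta_*/(D^2T)$ lies between $c_1/\epsilon\ge1$ and $\epsilon^{-3/2}$. Let $K$ be the integer part of its $k_*$th root. Then $2^{-k_*}\Delta_*\le\Delta\le\Delta_*$ and $K\le\epsilon^{-a/2}\le\sqrt n$.

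The variables $y$ and $w$ use at most $4D^3m\le n/2$ dimensions. The chain variables use
$$O\big((D^2+K)\log(1/\epsilon)\big)=O(n^{2/3}\log n)$$
dimensions, which is at most $n/2$ for small $\epsilon$. Add unused variables to reach dimension $n$. The number of unsuccessful queries is at least
$$\frac{D\Delta}2\ \ge\ cD\sqrt T\,\epsilon^{-3/2}\ \ge\ \frac{c\sqrt m\,\epsilon^{-3/2}}{\log^2m}\min\{(\epsilon m)^{-1/4},(n/m)^{1/3}\}\ \ge\ \frac{c\,\Xi}{\log^2m}.\qquad\square$$

## 5. Least Squares and Exact Penalties

A structured method sees residuals and their Jacobian, and an exact penalty method may accept infeasible stationary points. Neither feature avoids the lower bound.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.8, its bound also holds in either or both of the following settings.*

(i) *The objective is $\phi=\frac12F^TF$, it satisfies Assumptions 2.1, and each evaluation returns $F$ and its Jacobian.*

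(ii) *The function $h$ is the exact penalty (2.2), for any sufficiently small $\mu>0$.*

*Proof.* (i) The base is nonnegative, and $p$ is uniformly bounded by (D). So there is a number $b$, common to the whole hard family, with $\phi+b\ge1$ on $\mathbf R^n$. Take the single residual $F=\sqrt{2(\phi+b)}$. Then $(F,\nabla F)$ and $(\phi,\nabla\phi)$ determine each other.

(ii) Let $P(y)=\sum_j\max(0,-c_j(y))$, where the $c_j$ describe $\ell X$. Hoffman's bound [8] gives $\gamma>0$ with $P(y)\ge\gamma\operatorname{dist}(y,\ell X)$. By convexity, every subgradient of $P$ at an infeasible point has norm at least $\gamma$.

By (D), $\|\nabla_y\phi\|\le b'$ uniformly over the family. If $\mu<\gamma/(b'+\epsilon)$, then no infeasible point is $\epsilon$-stationary, and $\inf\psi$ equals the constrained infimum of $\phi$. At feasible points, $\partial h$ is contained in the normal cone of $\ell X$. So Assumptions 2.1 hold, and every $\epsilon$-stationary point of $\psi$ is $\epsilon$-stationary for (2.1). □

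These bounds are compatible with the superlinear rate in [10]. That rate describes the final iterations on a fixed problem, whereas $\mathcal N$ also counts the evaluations spent finding the active set.

## 6. Conclusions

Under the hypotheses of Theorem 4.8, the deterministic evaluation complexity of linearly constrained problems with Lipschitz Hessian is $\Xi(\epsilon,m,n)$, up to logarithmic factors. Constraints of rank $m\le1/\epsilon$ cost a factor $m^{1/4}$ in high dimension. They cost a factor $m^{1/6}$ when the dimension is low enough for storing a projected Hessian to pay. Beyond rank $1/\epsilon$, no deterministic first-derivative method improves on the proximal gradient method by more than logarithmic factors in the worst case.

The parameter $m$ is the rank of the constraints, and we have not bounded the number of facets of the hard polytope. We do not know whether the same dependence on $m$ is forced by $m$ simple bounds, or whether it holds for randomized methods. Algorithm 1 is economical in evaluations, but its nonconvex subproblem may be expensive to solve.
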